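# A Short Proof of the Parametric Complexity Bound for Approximating Elliptic PDEs with Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marwah, Lipton and Risteski (2021) bound the size of a neural network that approximates the solution of a linear elliptic Dirichlet problem in terms of the sizes of networks that approximate its data. Their analysis simulates gradient descent and runs to eighteen lemmas, including perturbation bounds for eigenspaces and for powers of unbounded operators. We prove their theorem in a few lines, with a smaller network, a smaller error and no limit on the number of steps: the better of the initial network and the zero network already meets the bound. Under the normalization that their proof uses, we obtain their statement unchanged. Without any normalization the statement is false, and we prove it at every scale after correcting one factor. Since our argument shows that the stated error is very generous, we also give a short analysis of the gradient descent network itself. It needs no spectral gap, and its bias vanishes with the approximation errors of the data.

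## 1 Introduction

Many equilibrium problems in science are modeled by elliptic partial differential equations (PDEs). In a few variables these equations can be solved on a grid, but the number of grid points grows exponentially with the dimension $d$. Solvers that represent the unknown function by a neural network have worked well in dimensions where grids are out of reach [Han et al., 2018; Sirignano and Spiliopoulos, 2018].

Such a solver can succeed only if some small network is close to the solution. Marwah, Lipton and Risteski [2021], henceforth MLR, gave an early theorem of this kind for variable coefficients and Dirichlet boundary conditions. Their idea is to unroll gradient descent into a network. Their error analysis is long: it uses the Davis–Kahan theorem, compares powers of two unbounded operators, and develops a chain rule for those powers. This leads us to ask:

**Question.** *How much of this analysis does the theorem need?*

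We show that it needs only a comparison of two Rayleigh quotients and Bernoulli's inequality. A bound whose bias actually vanishes needs little more than the product rule and the binomial theorem.

## 2 Overview of Results

**Definition 1 (Dirichlet problem).** Let $\Omega\subset\mathbb R^d$ be bounded and open, let $A(x)=(a_{ij}(x))$ be symmetric and positive definite, and let $c(x)>0$. We write $u^\star$ for the solution of

$$Lu:=-\operatorname{div}(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

MLR start from a network $u_0$ with error at most $R$. They assert that some network of controlled size has error at most $q^TR+\tilde\epsilon$. Here $T$ is a number of steps, $q$ is the contraction factor of gradient descent with step size $\eta$, and $\tilde\epsilon$ is an explicit bias.

**Theorem (Informal).**

1. *One of the networks $u_0$ and $0$ meets the size and error bounds of MLR. One factor of $\tilde\epsilon$ must be corrected when the operator is very small.*
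2. *If networks of size at most $N$ approximate $A,c,f$ together with their derivatives, then $T$ steps of gradient descent from $0$ give a network of size $(O(d))^TN$. Its error is at most $q^T\|u^\star\|$ plus a bias that vanishes with the approximation errors and the high-frequency part of $f$.*

Part 1 is the new proof of MLR's theorem. It rests on one observation: when $R\le\|u^\star\|$, the promised gain $R-q^TR$ is at most about $T\eta\|f\|$, and $\tilde\epsilon$ already exceeds this amount. Part 2 is not needed for Part 1. It supplies the convergence guarantee that the original bound was meant to express.

**Organization of the paper.** Section 3 reviews earlier work, Section 4 fixes notation, and Section 5 states the results. The proof of MLR's theorem consists of Lemma 1 and Section 6.1. Sections 6.2 and 6.3 prove Part 2, and Section 7 applies it to families of PDEs. Appendix A contains the counterexamples.

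## 3 Prior Work

One line of work builds networks from stochastic representations of the solution. Grohs and Herrmann [2020] treat the Poisson equation by the walk-on-spheres method, and Kleinberg and Kruse [2026] allow constant drift and killing.

A second line follows MLR in unrolling an iteration, but preconditions it by $(I-\Delta)^{-1}$ and measures complexity in Barron norms. Chen, Lu and Lu [2021] do this on $\mathbb R^d$. Marwah, Lipton, Lu and Risteski [2022] and Chen and Huang [2025] do it on the cube. These papers assume different things about the domain and the data, and they do not reprove MLR's theorem. We know of no other proof of it.

The closest work is MLR itself, whose lemmas we number as in the arXiv version. We assume none of those lemmas, but we reuse several ideas:

- The comparison of quadratic forms in our Lemma 1 appears in their Lemma 5.
- The network in Theorem 2 is theirs. The iteration goes back to Richardson [1911], and the size estimate rests on backpropagation [Baur and Strassen, 1983; Rumelhart et al., 1986].
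- A bound of the shape $(n!)^2C^n$ for powers of $L$ appears in their Lemma 17. We obtain ours by counting terms.
- Bounding the drift between an exact and a perturbed iteration is also the strategy of Marwah et al. [2022].

## 4 Notation and Definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. *Smooth* means infinitely differentiable on $\bar\Omega$. The bilinear form of $L$ is

$$B(u,v)=\int_\Omega (A\nabla u\cdot\nabla v+cuv)\,dx .$$

A weak solution is a function $u^\star\in H_0^1(\Omega)$ with $B(u^\star,v)=\langle f,v\rangle$ for all $v\in H_0^1(\Omega)$. We use the following textbook facts [Evans, 1998, Ch. 6; Gilbarg and Trudinger, 2001, Ch. 8; Davies, 1995, §4.5].

**Proposition 1.** *Let $A$ be bounded, symmetric and uniformly positive definite, let $c\ge0$ be bounded, and let $f\in L^2(\Omega)$. Then there is a unique weak solution. The space $L^2(\Omega)$ has an orthonormal basis of eigenfunctions $\varphi_i\in H^1_0(\Omega)$ of $L$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ given by*

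$$\lambda_i=\min_{\substack{V\subset H_0^1(\Omega)\\ \dim V=i}}\ \max_{0\ne v\in V}\frac{B(v,v)}{\|v\|^2}.$$

*If $\partial\Omega$, $A$ and $c$ are smooth, so are the $\varphi_i$.*

Testing the equation against $\varphi_i$ gives

$$\lambda_i\langle u^\star,\varphi_i\rangle=\langle f,\varphi_i\rangle,\qquad\text{and hence}\qquad \lambda_1\|u^\star\|\le\|f\|. \tag{1}$$

Fix $k\ge1$. Let $P$ be the orthogonal projection onto $\Phi_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, and put $f_{\rm span}=Pf$.

**Definition 2 (Network).** A network is a finite directed acyclic graph with inputs $x_1,\dots,x_d$. Every other node applies an activation function, possibly the identity, to an affine combination of its predecessors. Each output coordinate that is not identically zero has its own node of this kind. The *size* is the number of weights and biases. The zero function is a network of size one.

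## 5 Main Result

We work under the assumptions of MLR.

**Assumptions:**

(i) **Smoothness.** The boundary $\partial\Omega$ and the functions $a_{ij},c,f$ are smooth, and $c\ge\zeta>0$. For every multi-index $\alpha$, $\|\partial^\alpha(f-f_{\rm span})\|\le\epsilon_{\rm span}$. Put

$$C=(2d^2+1)\max\Big\{\max_{|\alpha|\le3}\max_{i,j}\|\partial^\alpha a_{ij}\|_{L^\infty(\Omega)},\ \max_{|\alpha|\le2}\|\partial^\alpha c\|_{L^\infty(\Omega)}\Big\}.$$

(ii) **Ellipticity.** We have $mI\preceq A(x)\preceq MI$ on $\Omega$, with $m>0$.

(iii) **Neural network approximability.** There are networks $\tilde A,\tilde c,f_{\rm nn}$ of sizes $N_A,N_c,N_f$ such that

$$\sup_\Omega\|A-\tilde A\|_{\rm op}\le\epsilon_A,\qquad \sup_\Omega|c-\tilde c|\le\epsilon_c,\qquad \|\partial^\alpha(f-f_{\rm nn})\|\le\epsilon_{\rm nn}\ \text{ for all }\alpha .$$

The operator $\tilde Lu=-\operatorname{div}(\tilde A\nabla u)+\tilde cu$ is uniformly elliptic and of the type in Definition 1, with eigenvalues $0<\tilde\lambda_1\le\tilde\lambda_2\le\cdots$. The activations of the three networks are infinitely differentiable and form a set $\Sigma$. Their derivatives of all orders form the set $\Sigma'$.

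Let $\rho(y)=y^2$. Throughout, $u_0\in H_0^1(\Omega)$ is a network of size $N_0$ with $\|u^\star-u_0\|\le R$. Its activations lie in $\Sigma\cup\Sigma'\cup\{\rho\}$. This is implicit in MLR, whose final network contains $u_0$. Set

$$\delta=\max\Big\{\frac{\epsilon_A}{m},\frac{\epsilon_c}{\zeta}\Big\},\quad \gamma=\frac1{\lambda_k}-\frac1{\lambda_{k+1}},\quad \eta=\frac2{\tilde\lambda_1+\tilde\lambda_k},\quad q=\frac{\tilde\lambda_k-\tilde\lambda_1}{\tilde\lambda_k+\tilde\lambda_1}=1-\eta\tilde\lambda_1 .$$

MLR's bound divides by the spectral gap $\gamma-\delta$, and so presupposes $\delta<\gamma$. We need this condition only for the second inequality in (2).

**Theorem 1 (Main Theorem).** *Under Assumptions (i)–(iii), for every integer $T\ge1$ there is a network $u_T\in H^1_0(\Omega)$ with activations in $\Sigma\cup\Sigma'\cup\{\rho\}$ and size at most*

$$N_0=O\big(d^{2T}(N_0+N_A)+T(N_f+N_c)\big)$$

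*such that*

$$\|u^\star-u_T\|\ \le\ \epsilon+\delta\|u^\star\|+T\eta\|f\|\ \le\ \epsilon+\tilde\epsilon. \tag{2}$$

*Here $\epsilon=q^TR$, $\Lambda=\max\{\lambda_k^T,\ 1/(4TC)\}$, and*

$$\tilde\epsilon=\frac{\epsilon_{\rm span}}{\lambda_1}+\frac{\delta}{\lambda_1}\frac{\|f\|}{\gamma-\delta}+\delta\|u^\star\|+\max\{1,T^2C\eta\}^T\Big(\epsilon_{\rm span}+\epsilon_{\rm nn}+4\Big(1+\frac{\delta}{\gamma-\delta}\Big)\Lambda\|f\|\Big).$$

**Remark 1 (Relation to the original statement).** Theorem 1 of MLR is the bound $\epsilon+\tilde\epsilon$ with $\lambda_k^T$ in place of $\Lambda$, for $T\le1/(20\min(\lambda_k,1)\delta)$. The two bounds are identical whenever $4TC\lambda_k^T\ge1$, and in particular when $C\ge1$ and $\lambda_k\ge1$.

MLR's proof uses both of these inequalities without listing them: in their Appendix B.2 they bound $1/((i!)^2C^i)$ by $1$, and $\lambda_k^i$ by $\lambda_k^t$ for $i\le t$. With no such normalization the original statement is false, and a correction of order $1/C$ is necessary (Appendix A.1).

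The only fact that we need about the spectrum of $\tilde L$ is the following.

**Lemma 1.** *For every $i$, $|\tilde\lambda_i-\lambda_i|\le\delta\lambda_i$.*

*Proof.* Let $\tilde B$ be the form of $\tilde L$. For $v\in H_0^1(\Omega)$,

$$|\tilde B(v,v)-B(v,v)|\le\epsilon_A\|\nabla v\|^2+\epsilon_c\|v\|^2\le\delta\big(m\|\nabla v\|^2+\zeta\|v\|^2\big)\le\delta B(v,v).$$

Insert this in the min–max formula. ∎

The bias $\tilde\epsilon$ is at least $4\lambda_k^T\|f\|$ even when all the data are exact. Our second theorem removes this term. Fix $T\ge1$. For a smooth function $g$, and a differential expression $Dg=-\sum_{i,j}\partial_i(b_{ij}\partial_jg)+b_0g$ with smooth coefficients, define

$$|g|_{2T}=\max_{|\alpha|\le2T}\|\partial^\alpha g\|,\qquad [D]=(2d^2+1)\max_{|\alpha|\le2T-1}\ \max_{b\in\{b_{ij},\,b_0\}}\|\partial^\alpha b\|_{L^\infty(\Omega)} .$$

The higher-order analogues of $C$ and $\delta$ are $C_T=\max\{[L],[\tilde L]\}$ and $\delta_T=[\tilde L-L]/C_T$.

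**Theorem 2 (Vanishing bias).** *Under Assumptions (i)–(iii), let $\hat u_0=u_0$ and $\hat u_{t+1}=\hat u_t-\eta(\tilde L\hat u_t-f_{\rm nn})$. Then $\hat u_T$ is a network with activations in $\Sigma\cup\Sigma'\cup\{\rho\}$ and size at most*

$$(Kd)^T(N_0+N_A)+(Kd)^{T-1}(N_f+N_c), \tag{3}$$

*where $K$ is an absolute constant. Moreover,*

$$\|u^\star-\hat u_T\|\le(q+\delta\eta\lambda_k)^TR+\frac{\epsilon_{\rm span}}{\lambda_{k+1}}+\|u_0-Pu_0\|+\max\{1,T^2C_T\eta\}^T\,E, \tag{4}$$

*where*

$$E=\frac{\epsilon_{\rm span}+\epsilon_{\rm nn}+\delta_T|f_{\rm nn}|_{2T}}{C_T}+|u_0-Pu_0|_{2T}+T\delta_T|u_0|_{2T}.$$

**Remark 2.** For $u_0=0$, every term containing $u_0$ disappears and we may take $R=\|u^\star\|$. If in addition $\tilde L=L$ and $f=f_{\rm span}=f_{\rm nn}$, the error is at most $q^T\|u^\star\|$. For fixed $T$ the size is polynomial in $d$, linear in the sizes of the data networks, and independent of the volume of $\Omega$.

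**Remark 3.** Theorem 2 differs from MLR's statement in two further ways.

First, it involves $u_0-Pu_0$ and derivatives of $\tilde A-A$. This cannot be avoided for the network $\hat u_T$, whose error can exceed $\epsilon+\tilde\epsilon$ by an arbitrarily large amount (Appendix A.2).

Second, (3) halves the exponent of $d$ in front of $N_0+N_A$, but it does not have the coefficient $T$ in front of $N_f+N_c$. We do not claim that coefficient for $\hat u_T$ unless repeated weights are counted once (Section 7). The recurrence in MLR's Section 6.2 does not give it either, since unrolling it produces a coefficient of at least $d^{2T-2}$.

Neither point affects Theorem 1.

## 6 Proof of Main Result

For Theorem 1, we compare what $T$ steps could gain with what the bias gives away. For Theorem 2, we run gradient descent with the exact operator $L$ on $\Phi_k$, where it is a diagonal matrix. The exact iterate and the network iterate are then given by the same polynomial formula, and we compare them term by term. Neither proof uses the eigenfunctions of $\tilde L$.

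### 6.1 Choosing Between Two Networks

*Proof of Theorem 1.* Let $u_T$ be whichever of $u_0$ and $0$ is closer to $u^\star$. It has the required size and activations, and its error $e$ satisfies $e\le R$ and $e\le\|u^\star\|$. By Bernoulli's inequality and Lemma 1,

$$1-q^T\le\min\{1,\,T\eta\tilde\lambda_1\}\le(1+\delta)\min\{1,\,T\eta\lambda_1\}\le\delta+T\eta\lambda_1 .$$

Together with (1), this gives

$$e=q^Te+(1-q^T)e\le q^TR+(\delta+T\eta\lambda_1)\|u^\star\|\le\epsilon+\delta\|u^\star\|+T\eta\|f\| .$$

Finally,

$$T\eta=\frac{T^2C\eta}{TC}\le4\Lambda\max\{1,T^2C\eta\}^T .$$

All terms of $\tilde\epsilon$ are nonnegative, so $\delta\|u^\star\|+T\eta\|f\|\le\tilde\epsilon$. ∎

This completes the proof of the Main Theorem. The rest of the section proves Theorem 2.

### 6.2 A Convergent Sequence for the Exact Operator

Let $v_0=Pu_0$ and $v_{t+1}=v_t-\eta(Lv_t-f_{\rm span})$.

**Lemma 2.** $\|u^\star-v_T\|\le(q+\delta\eta\lambda_k)^TR+\epsilon_{\rm span}/\lambda_{k+1}$.

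*Proof.* By (1), $LPu^\star=f_{\rm span}$ and $\|u^\star-Pu^\star\|\le\epsilon_{\rm span}/\lambda_{k+1}$. The first identity gives

$$v_T-Pu^\star=(I-\eta L)^TP(u_0-u^\star).$$

On $\Phi_k$, the operator $I-\eta L$ is diagonal in the orthonormal basis $\varphi_1,\dots,\varphi_k$. By Lemma 1, its entries satisfy

$$|1-\eta\lambda_i|\le|1-\eta\tilde\lambda_i|+\delta\eta\lambda_i\le q+\delta\eta\lambda_k .$$

The claim follows from the triangle inequality. ∎

### 6.3 Comparing the Sequence with a Neural Network

Here $L$ and $\tilde L$ act as differential expressions on smooth functions, so no boundary conditions are involved.

**Lemma 3.** *For smooth $g,h$ and $0\le n\le T$,*

$$\|\tilde L^ng-L^nh\|\le(n!)^2C_T^n\big(|g-h|_{2T}+n\delta_T|g|_{2T}\big).$$

*Proof.* Let $D_1,\dots,D_n$ be expressions of the form in Section 5, and expand $D_n\cdots D_1g$ by the product rule. Just before $D_\ell$ is applied, each term has $\ell$ factors: a derivative of $g$, and a derivative of one coefficient of each earlier $D_r$.

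Each map $\partial_i(b_{ij}\partial_j\,\cdot\,)$ turns such a term into $\ell(\ell+1)$ terms. Hence $D_\ell$ turns it into at most $d^2\ell(\ell+1)+1\le(2d^2+1)\ell^2$ terms. In the end, $g$ carries at most $2n$ derivatives and each coefficient at most $2n-1$. Bounding the coefficients in $L^\infty$ gives

$$\|D_n\cdots D_1g\|\le(n!)^2\,[D_1]\cdots[D_n]\,|g|_{2T}.$$

Apply this to each term of the identity

$$\tilde L^ng-L^nh=L^n(g-h)+\sum_{j=0}^{n-1}\tilde L^{j}(\tilde L-L)L^{n-1-j}g .\qquad∎$$

*Proof of the error bound (4).* By the binomial theorem, $T$ steps of $w\mapsto w-\eta(Dw-h)$ starting at $g$ produce

$$g+\sum_{n=1}^T\binom Tn(-\eta)^n\big(D^ng-D^{n-1}h\big).$$

Subtracting this formula for $v_T$ from the one for $\hat u_T$ gives

$$\hat u_T-v_T=(u_0-Pu_0)+\sum_{n=1}^T\binom Tn(-\eta)^n\Big[(\tilde L^nu_0-L^nPu_0)-(\tilde L^{n-1}f_{\rm nn}-L^{n-1}f_{\rm span})\Big].$$

Since $|f_{\rm nn}-f_{\rm span}|_{2T}\le\epsilon_{\rm span}+\epsilon_{\rm nn}$, Lemma 3 bounds the norm of the $n$-th bracket by $(n!)^2C_T^nE$. For $1\le n\le T$ we have $\binom Tn(n!)^2\le T^nn!\le T^{2n-1}$. The sum therefore has norm at most

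$$\frac ET\sum_{n=1}^T(T^2C_T\eta)^n\le\max\{1,T^2C_T\eta\}^T\,E .$$

Combining this with Lemma 2 proves (4). ∎

*Proof of the size bound (3).* Multiplying the values of two nodes costs $O(1)$ parameters, because $ab=\frac14(\rho(a+b)-\rho(a-b))$.

The gradient of a scalar network of size $N$ costs $O(N)$ parameters. To see this, delete the nodes that do not feed into the output. Write $\sigma_y(z_y)$ for the value at a non-input node $y$, and $w_{yy'}$ for the weight of an edge $y\to y'$. Let $p_y$ be the derivative of the output with respect to the value at $y$. Then $p_y=1$ at the output, and elsewhere the chain rule gives

$$p_y=\sum_{y\to y'}w_{yy'}\,\sigma'_{y'}(z_{y'})\,p_{y'} .$$

The values of $p$ at the inputs form the gradient. This recursion uses $O(1)$ parameters for each original edge and node. Its activations stay in $\Sigma\cup\Sigma'\cup\{\rho\}$, since $\Sigma'$ is closed under differentiation and $\rho'$ is linear.

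Now let $\hat u_t$ have size $N_t$. The matrix $\tilde A$ has at most $N_A$ nonzero entries, so $\tilde A\nabla\hat u_t$ has size $O(N_t+N_A)$. Its divergence takes $d$ further gradient computations. Thus, for an absolute constant $K_0\ge1$,

$$N_{t+1}\le K_0d\,(N_t+N_A)+N_f+N_c .$$

Unrolling gives

$$N_T\le T(K_0d)^T(N_0+N_A)+T(K_0d)^{T-1}(N_f+N_c).$$

Since $T\le2^{T-1}$, this proves (3) with $K=2K_0$. ∎

## 7 Applications to Learning Operators

MLR observe that unrolled gradient descent can serve a whole family of PDEs. Theorem 2 provides an error bound for this use.

The graph of $\hat u_T$ depends only on $T$ and on the graphs of $u_0,\tilde A,\tilde c,f_{\rm nn}$. Each of its parameters is a copy of a parameter of these four networks, or $\pm\eta$, or one of finitely many absolute constants. If tied weights are counted once, $\hat u_T$ therefore has only $N_0+N_A+N_c+N_f+O(1)$ parameters.

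Now treat these parameters as additional inputs, and replace each weighted edge by a multiplication. The size grows by a constant factor. The result is a single network that satisfies (4) for every PDE obeying (i)–(iii) whose four networks have the given graphs.

## 8 Conclusion and Future Work

MLR's bound, with a necessary correction at small scales, follows from an eigenvalue comparison and Bernoulli's inequality. A bound with vanishing bias follows from comparing two polynomial expressions, with no perturbation theory for eigenspaces.

Two questions remain about bounds with vanishing bias. One is whether some other construction works on general domains when the coefficients are approximated only in $L^\infty$. The other is whether the coefficient of $N_f+N_c$ can be made independent of $d$ without tying weights.

## Appendix A Counterexamples

All the examples use $\Omega=(0,\pi)$, $k=1$ and

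$$Lu=s(-u''+u),\qquad f=2s\sin x,\qquad s>0 .$$

Then $u^\star=\sin x$, $\lambda_1=2s$, $\lambda_2=5s$, $\gamma=3/(10s)$ and $C=3s$. Also $\epsilon_{\rm span}=0$ and $q=0$, so $\epsilon=0$.

### A.1 The original statement fails at small scales

Take $T=1$, $\tilde L=L$ and $u_0=f_{\rm nn}=0$. Then $\delta=0$, so MLR's restriction on $T$ is void, and $C\eta=3/2$. Every derivative of $f$ has norm $2s\sqrt{\pi/2}$, so (iii) holds with $\epsilon_{\rm nn}=\|f\|$. With a number $\Lambda'$ in place of $\Lambda$, the error bound is

$$\epsilon+\tilde\epsilon=3s\,(1+4\Lambda')\sqrt{\pi/2}.$$

This tends to $0$ as $s\to0$ whenever $\Lambda'=o(1/C)$. In particular it does so for MLR's choice $\Lambda'=\lambda_1=2s$.

The four given networks are constants, so the only nonlinear activation allowed in $u_T$ is $\rho$. The permitted size is a number $S$ independent of $s$, because the constant in MLR's $O(\cdot)$ does not depend on the equation (see the proof of their Lemma 7). Hence $u_T$ is a polynomial of degree at most $2^S$. These polynomials form a finite-dimensional space that does not contain $\sin x$. So $\|u^\star-u_T\|$ has a positive lower bound independent of $s$, and the asserted bound fails for small $s$.

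### A.2 The gradient descent network needs the terms in Theorem 2

Take $s=1$ and $f_{\rm nn}=f$, with $\sin\in\Sigma$. In both examples below, $\epsilon+\tilde\epsilon$ stays bounded as the integer $n$ tends to infinity.

*An initial network outside $\Phi_k$.* Let $\tilde L=L$, $T=1$ and $u_0=\sin x+\sin nx$. Then $R=\sqrt{\pi/2}$ and $\eta=1/2$, but

$$\hat u_1-u^\star=\tfrac12(1-n^2)\sin nx .$$

MLR's Lemma 6 excludes such a $u_0$, although their theorem allows it.

*An oscillating coefficient network.* Let $u_0=0$, $\tilde c=1$, $\tilde A=1+\frac1{40}\sin nx$ and $T=2$. Then $\delta=1/40<\gamma$ and $T\le1/(20\delta)$. By Lemma 1, $\eta\in[20/41,\,20/39]$. We have

$$\hat u_2=2\eta f-\eta^2\tilde Lf,\qquad \tilde Lf=-\tfrac n{20}\cos nx\,\cos x+O(1),$$

with the $O(1)$ uniform in $x$ and $n$. Hence $\|u^\star-\hat u_2\|\to\infty$.
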